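# An Anti-Folk Theorem for Randomly Initialized Batch Learners: Equilibrium Selection via Irrelevant Public Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which equilibria Soft Decentralized Expected SARSA selects, in its large-batch limit and from independent uniform initial Q-values, when no next state has probability above $1/n$. Appending a fair $n$-sided die to the public state achieves this and removes no equilibrium. If $n$ is large compared with the logarithm of the number of states, then with high probability the learners do not reward or punish payoff-irrelevant history. We prove this, up to a small error and over any fixed number of batches, in every finite stochastic game. In repeated games whose stage game is weakly acyclic with unique best responses, we prove it for all time: the learners end at a stage equilibrium in every state. With dominant actions, a fixed large $n$ works for every memory length, and the total basin of the collusive equilibria is doubly exponentially small in that length. For strictly supermodular stage games with unique best responses and one-period memory, this basin is exponentially small in $n$, uniformly in the learning rate, the inertia and the discount factor.

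## 1 Introduction

Patient players can sustain collusion through rewards and punishments, and local stability does little to narrow the possibilities. Every strict finite-state equilibrium is retained with high probability by suitably tuned Q-learners that start near it (Ashkenazi-Golan et al., 2024). To judge whether such equilibria are plausible outcomes of multiagent reinforcement learning, one needs the probability of reaching them from an uninformed start.

Martucci, Meylahn, Arslan and Yüksel (2026) study this probability for Soft Decentralized Expected SARSA (SDES). In a two-state Prisoner's Dilemma, they show that the policy learning rate can substantially change the basin of attraction of Grim Trigger. They leave open what governs selection in larger games.

We answer this question for games with *diffuse* transitions, in which no next state has probability above $1/n$. The randomness may come from a finely measured noisy signal. It may also come from a public die that affects neither payoffs nor monitoring, in which case all equilibria survive and strict ones remain strict. We show that randomly initialized batch learners nevertheless almost never find the collusive ones when $n$ is large compared with the logarithm of the number of states. The assumption needed for this conclusion concerns only the stage game: it must be weakly acyclic and have unique best responses.

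The reason is that a punishment requires the states that follow a deviation to behave differently, on average, from those that follow compliance. Under independent initialization, these two groups are large samples from the same distribution. Their average behavior nearly agrees, so the continuation value hardly depends on the action. Every state then learns almost the same stage game, and the two groups remain alike. The work lies in showing that the feedback from sampling errors to incentives stays small forever, and that it does not spread from the rare states where the sample is unrepresentative.

### 1.1 Related Work

**Basins of Attraction.** SDES extends the Decentralized Q-learning of Arslan and Yüksel (2017). For hard updates, selection probabilities can be expressed through the best-response graph (Altabaa et al., 2023; Meylahn, 2025), whose size is exponential in the number of states. The basin calculations of Martucci et al. (2026) for soft updates treat two agents, two actions and two states. The learning folk theorem of Ashkenazi-Golan et al. (2024) covers general games but is local. Our bounds are global and cover all collusive equilibria at once.

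**Algorithmic Collusion.** Calvano et al. (2020) found collusion in simulations of online Q-learning. Other experiments find that it is weakened by updating all actions together (Asker et al., 2022) and by finer price grids (Lopes de Moraes and De-Losso, 2026). Foxabbott et al. (2023) propose noisy actions as a remedy. Nisan and Zerah (2026) rule out collusion for domination-avoiding learners, a class that does not include learners who optimize continuation values. Our learners optimize these values exactly.

**Anti-Folk Theorems.** Classical anti-folk theorems for games with many small players shrink the equilibrium set (Green, 1980; Sabourian, 1990). Markov perfection has been motivated by simplicity and robustness (Maskin and Tirole, 2001) and by purification (Bhaskar et al., 2013). Here no equilibrium disappears, and approximately Markov behavior results from the sizes of the basins.

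**Techniques.** Our finite-horizon argument is a form of propagation of chaos (Sznitman, 1991). The use of inertia to follow best-response paths comes from Marden et al. (2009) and Martucci et al. (2026). We also use witness trees from bootstrap percolation (Balogh et al., 2006), monotonicity in supermodular games (Milgrom and Roberts, 1990), and the grid argument behind the Glivenko–Cantelli theorem for monotone sets (Blum, 1955).

### 1.2 Contributions

All results concern the large-batch limit with independent uniform initial Q-values.

1. Theorem 1 shows that diffuse transitions make learned behavior approximately Markov in every finite stochastic game. This holds over any fixed horizon for soft updates, and for all time when rewards are generic and updates are nearly hard.
2. Theorem 2 is an anti-folk theorem for repeated games whose stage game is weakly acyclic with unique best responses. It allows any public state whose size is at most a small exponential in $n$. It also proves convergence with high probability, without assuming that the repeated game itself is weakly acyclic.
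3. Theorem 3 removes the restriction on memory length when the stage equilibrium is unique. With dominant actions, the bound decays doubly exponentially in the memory length.
4. Theorem 4 gives a bound that is uniform in the learning rate, inertia and discount factor, for strictly supermodular stage games with unique best responses and one-period memory. Corollary 5 gives lower bounds of the same form as Theorems 3 and 4 in the Prisoner's Dilemma.

## 2 Setting

We introduce the games (Section 2.1), a running example (Section 2.2) and the learning dynamics (Section 2.3).

### 2.1 Notation and Definitions

A stochastic game has $N\ge2$ agents, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$ with $|\mathcal A_i|\ge2$, a transition kernel $p$, rewards $|r_i|\le1$ and a discount factor $\gamma\in[0,1)$. Write $\mathcal A=\prod_i\mathcal A_i$ and $H=1/(1-\gamma)$.

The exploration rate $\epsilon\in(0,1)$ is fixed throughout. We identify a profile of $\epsilon$-greedy policies with its greedy map $g:\mathcal S\to\mathcal A$. For $z\in\mathcal A$, let $\bar r_i(s,z)$ and $\bar p_i(\cdot\mid s,z)$ be the expected reward and transition law when agent $i$ plays $z_i$ and every other agent $j$ plays $\epsilon$-greedily around $z_j$. For $v\in\mathbb R^{\mathcal A_i}$, put
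$$M(v)=(1-\epsilon)\max_a v(a)+\frac{\epsilon}{|\mathcal A_i|}\sum_a v(a).$$

**Definition 1 (Continuation Game).** The continuation game $G^g$ is the solution of
$$G_i^g(s,z)=\bar r_i(s,z)+\gamma\sum_{s'}\bar p_i(s'\mid s,z)\,M\big(G_i^g(s',\cdot,g_{-i}(s'))\big).\tag{1}$$

Since $M$ is nonexpansive in the supremum norm, the solution is unique and lies in $[-H,H]$. The optimal $\epsilon$-greedy Q-values of agent $i$ against $g$ are $q_i^g(s,\cdot)=G_i^g(s,\cdot,g_{-i}(s))$. The profile $g$ is an *$\epsilon$-greedy Nash equilibrium* ($\epsilon$-NE) if $g_i(s)$ maximizes $q_i^g(s,\cdot)$ for all $i$ and $s$. It is *strict* if these maximizers are unique.

**Definition 2 (Diffuse Refinement).** A game *refines* a base game with state set $\mathcal X$ and kernel $p_0$ if both have the same agents, actions and discount factor, and there is a map $\phi:\mathcal S\to\mathcal X$ such that
$$r_i(s,a)=r_i(\phi(s),a),\qquad p(\phi^{-1}(x)\mid s,a)=p_0(x\mid\phi(s),a).$$
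It is *$n$-diffuse* if $p(s'\mid s,a)\le1/n$ for all $s,a,s'$.

Thus $\phi(s)$ is the payoff-relevant part of the state, and the rest may record any public history. If $g$ is a strict $\epsilon$-NE of the base game, then $g\circ\phi$ is one of the refinement, because $G^g(\phi(s),z)$ solves (1) for $g\circ\phi$.

**Definition 3 (Approximately Markov Profile).** For a kernel $\nu$ from $\mathcal X$ to $\mathcal A$, put
$$\operatorname{err}(g,\nu;s,a)=\sum_{x,z}\Big|p\big(\{s':\phi(s')=x,\ g(s')=z\}\mid s,a\big)-p_0(x\mid\phi(s),a)\,\nu(z\mid x)\Big|.$$
The profile $g$ is *$\theta$-Markov* with kernel $\nu$ if this is at most $\theta$ for all $s,a$.

Under such a profile, whatever happened before, the next greedy actions look like a fresh public draw that depends only on the next payoff-relevant state.

**Definition 4 (Static and Collusive Equilibria).** A *repeated game* is a refinement of a one-state game. Its *stage game* is $u_i(z)=\bar r_i(z)$, and a *stage equilibrium* is a pure Nash equilibrium of $u$. An $\epsilon$-NE $g$ is *static* if $g(s)$ is a stage equilibrium for every $s$. Otherwise it is *collusive*.

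**Assumption A.** Best responses in $u$ are unique, and from every profile some sequence of unilateral best responses reaches a stage equilibrium.

We write $\Delta>0$ for the smallest gap between the best and second-best entries of any $u_i(\cdot,z_{-i})$. The stage game has *dominant actions* if each agent's unique best response does not depend on $z_{-i}$. Assumption A then holds. Given unique best responses, it also holds when $u$ is an ordinal potential game or is strictly supermodular (Appendix A.5).

### 2.2 Illustrative Environment

Martucci et al. (2026) study the Prisoner's Dilemma with a state that records whether both agents cooperated in the last round. In their coexistence region, Grim Trigger is a strict $\epsilon$-NE.

Let $\mathrm{PD}(n)$ be this game with the latest roll of a fair $n$-sided die added to the state. It has $2n$ states. Let $\mathrm{PD}(n,k)$ be the game whose state lists the action profiles and rolls of the last $k$ rounds. It has $(4n)^k$ states.

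Both are $n$-diffuse repeated games, and both refine the two-state game. Grim Trigger therefore remains strict, and every defection still triggers it. It is not $\theta$-Markov relative to the one-state game for any $\theta<1$.

### 2.3 Algorithm

We analyze the large-batch limit of SDES, which Martucci et al. call the soft inertial $\epsilon$-greedy best-response dynamics. All entries $q_i^0(s,a)$ are independent and uniform on $[-H,H]$. In batch $t$, the profile $g^t$ is greedy for $q^t$, with ties broken by a fixed priority order. The update is
$$q_i^{t+1}=(1-\alpha\omega_i^t)\,q_i^t+\alpha\omega_i^t\,q_i^{g^t}.\tag{2}$$
Here $\alpha\in(0,1]$ is the learning rate. The variables $\omega_i^t\in\{0,1\}$ are independent of each other and of $q^0$, and each equals $0$ with probability $\lambda\in(0,1)$.

In a repeated game, define
$$\mathrm{BoA}_{\rm coll}=\limsup_{t\to\infty}\mathbb P(g^t\text{ is a collusive }\epsilon\text{-NE}).$$
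Let $F$ be the probability that $g^t$ is *not* eventually equal to a fixed static $\epsilon$-NE. Then $\mathrm{BoA}_{\rm coll}\le F$, and our upper bounds apply to $F$.

**Remark (Finite batches).** Suppose all states communicate and step sizes restart in each batch. Martucci et al. show that, as the batch size grows, the estimate from a batch converges in probability to $q_i^g$, uniformly in its initial value. For $\alpha<1$, the process (2) almost surely has no ties, since each row is a positive multiple of its initial value plus one of finitely many vectors. Couple SDES to (2) through $q^0$ and $\omega$. While their policies agree, their tables differ by at most the largest estimation error. So the policies agree over any fixed horizon with probability tending to one.

## 3 Results

Section 3.1 states the general theorems and Section 3.2 applies them to the running example. Full proofs are in Appendix A.

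### 3.1 Theoretical Results

#### Selection in General Stochastic Games

**Theorem 1 (Markov selection).** *Fix a base game and $\theta>0$.*

*(i) For every $\alpha\in(0,1)$ and $T<\infty$, there are $c,C>0$ such that, in every $n$-diffuse refinement,*
$$\mathbb P\big(g^t\text{ is }\theta\text{-Markov for all }t\le T\big)\ge1-C|\mathcal S|e^{-cn}.$$

*(ii) If the base rewards lie outside a certain finite union of hyperplanes, there is $\alpha_0<1$ such that the same statement holds with $T=\infty$ for all $\alpha\in[\alpha_0,1]$.*

*Proof sketch.* For (i), we construct a limit process in which the states learn independently, given $\omega$. A state follows this process unless it comes close to a tie. A soft update keeps a fraction of the initial Q-values, so near-ties are rare. For (ii), the greedy profile at $s$ remains a function of $\phi(s)$ and $g^0(s)$, so one concentration estimate serves for all time.

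#### Selection in Repeated Games

Under Assumption A, the dynamics in the one-state game converge almost surely (Lemma 8). Let $\nu_\omega$ be the law of their limit, given $\omega$.

**Theorem 2 (Anti-folk theorem).** *Fix a stage game satisfying Assumption A, parameters $\alpha,\lambda\in(0,1)$ and $\gamma\in[0,1)$, and tolerances $\eta,\theta>0$. There are $c,C>0$ and $T<\infty$ with the following property. In every $n$-diffuse repeated game with this stage game, with probability at least $1-\eta-C|\mathcal S|e^{-cn}$, the policy from batch $T$ onward is a fixed static $\epsilon$-NE that is $\theta$-Markov with kernel $\nu_\omega$. In particular,*
$$F\le\eta+C|\mathcal S|e^{-cn}.$$
*With dominant actions, this last bound holds with $\eta=0$.*

For a public state with $m$ values, a die with $O(1+\log m)$ faces therefore makes collusion unlikely. The theorem also identifies what is learned instead. Each stage equilibrium is played with a frequency close to its basin in the memoryless game, conditional on $\omega$.

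*Proof sketch.* One finite pattern of inertia draws brings every state to a stage equilibrium, provided continuation values distort the stage game only slightly. The proof of Theorem 1 controls the distortion until this pattern has occurred. After that, the settled states keep the distortion small, and the small distortion keeps them settled.

#### Long Memory

Let a public signal $y\in Y$ be drawn from $\pi(\cdot\mid a)$ after each round. The *memory-$k$ game* has as its state the last $k$ signals, so $\mathcal S=Y^k$. For fixed $n$ and large $k$, the bound of Theorem 2 is vacuous.

**Theorem 3 (All memory lengths).** *Fix a stage game that satisfies Assumption A and has exactly one stage equilibrium. Fix $\alpha,\lambda\in(0,1)$, $\gamma\in[0,1)$ and $\eta>0$. There is $c>0$ such that, whenever $n\ge1/c$, $\pi(y\mid a)\le1/n$ for all $y,a$, and $|Y|\le e^{cn}$, the memory-$k$ game satisfies*
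$$F\le\eta+\exp\big(-(cn)^{\lceil k/12\rceil}\big)\qquad\text{for every }k\ge1.$$
*With dominant actions, this holds with $\eta=0$.*

*Proof sketch.* Some states now have unrepresentative successors, and their incentives can affect their predecessors. We bound this spread by a bootstrap percolation on words. With overwhelming probability, the infected set contains no deep tree with high branching. The uninfected states settle first, and the others follow in layers.

#### Influence of Hyperparameters

Order each action set. The stage game is *strictly supermodular* if there is $\rho>0$ such that
$$u_i(a',z'_{-i})-u_i(a,z'_{-i})-u_i(a',z_{-i})+u_i(a,z_{-i})\ge\rho$$
whenever $a'>a$, $z'_{-i}\ge z_{-i}$ and $z'_{-i}\ne z_{-i}$. Differentiated price competition with linear demand is an example. A repeated game has *one-period memory* if $p(\cdot\mid s,a)$ does not depend on $s$.

**Theorem 4 (Uniform bound).** *Fix a strictly supermodular stage game with unique best responses. There is $C$, depending only on $u$, such that every $n$-diffuse repeated game with this stage game and one-period memory satisfies*
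$$F\le C\exp\Big(-\frac{\min\{\Delta,\rho\}^2}{512}\,n\Big)$$
*for all $\alpha\in(0,1]$, $\lambda\in(0,1)$ and $\gamma\in[0,1)$.*

*Proof sketch.* While the continuation game stays supermodular, the greedy profile at a state is a monotone function of its initial Q-value differences. A law of large numbers holds simultaneously for all monotone functions. This keeps the continuation game supermodular at the next step.

### 3.2 Results for the Prisoner's Dilemma

**Corollary 5.** *Suppose Grim Trigger is a strict $\epsilon$-NE of the two-state Prisoner's Dilemma.*

*(i) If the reward and punishment payoffs do not have the same sum as the temptation and sucker payoffs, then in $\mathrm{PD}(n)$*
$$16^{-n}\le\mathrm{BoA}_{\rm coll}\le Ce^{-cn},$$
*where $c,C>0$ depend only on the payoffs and $\epsilon$.*

*(ii) For fixed payoffs, $\gamma$ and $\alpha,\lambda\in(0,1)$, there is $c>0$ such that, for all large $n$ and all $k\ge1$, in $\mathrm{PD}(n,k)$*
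$$4^{-(4n)^k}\le\mathrm{BoA}_{\rm coll}\le\exp\big(-(cn)^{\lceil k/12\rceil}\big).$$

*Proof.* The initial profile equals Grim Trigger with probability $4^{-|\mathcal S|}$, and (2) never leaves a strict $\epsilon$-NE. This gives both lower bounds. Under the condition in (i), the stage game is strictly supermodular, possibly after reversing one agent's order, so Theorem 4 applies. Defection is dominant, so Theorem 3 gives (ii). ∎

## 4 Discussion

Martucci et al. show that Q-value differences carry information about selection that the best-response graph omits. Our results show that the representation of the state matters as well. Adding a die leaves the Q-values of every existing policy unchanged. Yet in their environment, under the conditions of Corollary 5(i), it takes the probability of learning any collusive equilibrium from at least $1/16$ to $e^{-\Theta(n)}$. No choice of learning rate or inertia restores it.

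*Implications for algorithmic collusion:* For these learners, reward–punishment schemes grow out of sampling imbalances in the initial tables. Irrelevant detail in the state averages the imbalances out, even when deviations are observed perfectly. Local stability of a collusive equilibrium is therefore weak evidence that it will be learned.

*Limitations.* The batch size tends to infinity before the number of batches does, and larger state spaces need longer batches. The argument needs tabular Q-values that are initialized independently and updated at the same rate in all states. It does not cover online Q-learning, or learners that discard the die or generalize across its faces. Our constants are conservative, so we do not claim that a small die suffices in practice. For general stochastic games with small $\alpha$, we obtain only a finite-horizon result.

## 5 Conclusion

In repeated games with a weakly acyclic stage game and unique best responses, sufficiently diffuse public states lead randomly initialized large-batch learners to static equilibria with high probability. The collusive equilibria can remain strict while their total basin becomes negligible. Whether Markov selection holds for all time in general stochastic games with small learning rates remains open.

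## Appendix A. Proofs

### A.1 Preliminaries

Write $\xi_s=(q_i^0(s,\cdot))_i$. A *run* from $\xi$, *driven by* normal-form games $G^0,G^1,\ldots$, is the sequence
$$v^0=\xi,\qquad v_i^{t+1}=(1-\alpha\omega_i^t)v_i^t+\alpha\omega_i^t\,G_i^t(\cdot,z^t_{-i}),$$
where $z^t$ is greedy for $v^t$. By (2), the rows at state $s$ form the run from $\xi_s$ driven by the games $G^{g^t}(s,\cdot)$.

In an $n$-diffuse game, $\sum_{s'}p(s'\mid s,a)^2\le1/n$. For independent indicators $I_{s'}$, Hoeffding's inequality therefore gives
$$\mathbb P\Big(\sum_{s'}p(s'\mid s,a)(I_{s'}-\mathbb EI_{s'})>\delta\Big)\le e^{-2\delta^2n},\tag{3}$$
and likewise for the lower tail.

For a kernel $\nu$, let $\bar G^\nu$ be the unique solution of
$$\bar G_i^\nu(x,z)=\bar r_i(x,z)+\gamma\sum_{x',z'}\bar p_{0,i}(x'\mid x,z)\,\nu(z'\mid x')\,M\big(\bar G_i^\nu(x',\cdot,z'_{-i})\big).\tag{4}$$
Its values lie in $[-H,H]$. In a repeated game, $\bar G_i^\nu-u_i$ is constant.

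We call $g$ *$\theta$-Markov on $U\subseteq\mathcal S$* with kernel $\nu$ if
$$p(\mathcal S\setminus U\mid s,a)+\operatorname{err}(g,\nu;s,a)\le\theta\qquad\text{for all }s\in U,\ a\in\mathcal A.$$

**Lemma 6.** *If $g$ is $\theta$-Markov on $U$ with kernel $\nu$, then $|G_i^g(s,z)-\bar G_i^\nu(\phi(s),z)|\le2H^2\theta$ for all $s\in U$, $i$ and $z$.*

*Proof.* Let $e$ be the largest of these differences, and put $f(x,z)=M(\bar G_i^\nu(x,\cdot,z_{-i}))$. Fix $s\in U$ and $a$. The difference between $M(G_i^g(s',\cdot,g_{-i}(s')))$ and $f(\phi(s'),g(s'))$ is at most $e$ for $s'\in U$, and at most $2H$ otherwise. The mean of $f(\phi(s'),g(s'))$ under $p(\cdot\mid s,a)$ differs from
$$\sum_{x,z}p_0(x\mid\phi(s),a)\,\nu(z\mid x)f(x,z)$$
by at most $H\operatorname{err}(g,\nu;s,a)$. Average over the opponents' exploration and subtract (4) from (1). This gives $e\le\gamma e+2H\theta$. ∎

**The limit process.** Fix $\alpha\in(0,1)$, $T$ and $\omega$. Let $z^t(x,\xi)$ be the greedy profile at time $t$ of the run from $\xi$ driven by $\bar G^{\nu^0}(x,\cdot),\bar G^{\nu^1}(x,\cdot),\ldots$. Here $\nu^t(\cdot\mid x)$ is the law of $z^t(x,\xi)$ for uniform $\xi$. This recursion is well defined, since $z^t$ uses only $\nu^0,\ldots,\nu^{t-1}$.

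The *limit run at $s$* is this run for $(\phi(s),\xi_s)$, and we write $z^t(s)$ for its profiles. Its *margin* $\mu(s)$ is the smallest distance between two entries in one agent's row at any time $t\le T$. Given $\omega$, the limit runs at different states are independent.

At time $t$, agent $i$'s row is $(1-\alpha)^m\xi_i$, for a fixed $m\le t$, plus one of at most $|\mathcal A|^t$ deterministic vectors. For each such vector, two given entries are within $\kappa$ of each other with probability at most $\kappa(1-\alpha)^{-T}$. A union bound gives
$$\mathbb P(\mu(s)\le\kappa\mid\omega)\le\Lambda\kappa,\qquad\Lambda=(T+1)N|\mathcal A|^{T+2}(1-\alpha)^{-T}.\tag{5}$$

For $\delta>0$, define
$$\theta_{-1}=0,\qquad\theta_t=8H^2\Lambda\,\theta_{t-1}+6\delta.$$
This sequence increases, and $\theta_T\to0$ as $\delta\to0$. Call $s$ *balanced* if, for all $a$ and $0\le t\le T$,
$$\operatorname{err}(z^t,\nu^t;s,a)\le\delta,\qquad p\big(\{s':\mu(s')\le4H^2\theta_{t-1}\}\mid s,a\big)\le4H^2\Lambda\theta_{t-1}+\delta.\tag{6}$$
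Apply (3) to each term of the first quantity, with tolerance $\delta/(|\mathcal X||\mathcal A|)$. Apply (3) and (5) to the second. We obtain
$$\mathbb P(s\text{ is not balanced}\mid\omega)\le C_1e^{-c_1n},\tag{7}$$
where $c_1,C_1>0$ depend only on $\delta,T,|\mathcal X|$ and $|\mathcal A|$.

Call $U\subseteq\mathcal S$ *safe* if every $s\in U$ is balanced and satisfies $p(\mathcal S\setminus U\mid s,a)\le\delta$ for all $a$. The next lemma is deterministic, so $U$ may depend on $q^0$ and $\omega$.

**Lemma 7.** *Let $U$ be safe and $t\le T$. Then $g^t(s)=z^t(s)$ for every $s\in U$ with $\mu(s)>4H^2\theta_{t-1}$. Moreover, $g^t$ is $\theta_t$-Markov on $U$ with kernel $\nu^t$.*

*Proof.* We use induction on $t$. By Lemma 6, the games driving the actual and limit runs at $s\in U$ differ by at most $2H^2\theta_{t-1}$ at all times before $t$. As long as the earlier greedy profiles agree, the rows differ by at most this amount. If the margin exceeds twice this amount, the greedy profiles therefore agree through time $t$.

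Now fix $s\in U$ and $a$. By safety and (6), the set where $g^t\ne z^t$ has $p(\cdot\mid s,a)$-mass at most $4H^2\Lambda\theta_{t-1}+2\delta$. Replacing $z^t$ by $g^t$ changes $\operatorname{err}$ by at most twice this mass. Hence
$$p(\mathcal S\setminus U\mid s,a)+\operatorname{err}(g^t,\nu^t;s,a)\le2\delta+2(4H^2\Lambda\theta_{t-1}+2\delta)=\theta_t.\tag{8}$$
This completes the induction. ∎

### A.2 Proof of Theorem 1

*(i)* Choose $\delta$ so that $\theta_T\le\theta$. By (7), the set $\mathcal S$ is safe with probability at least $1-C_1|\mathcal S|e^{-c_1n}$. Apply Lemma 7.

*(ii)* Let $\mathcal K$ be the finite set of kernels whose values are multiples of $1/|\mathcal A|$. We first show that, for generic rewards, every $\bar G_i^\nu(x,\cdot,z_{-i})$ with $\nu\in\mathcal K$ has a unique maximizer.

Equation (4) is the $\epsilon$-greedy optimality equation of a Markov decision process with states $(x,z_{-i})$ and rewards $\bar r_i$. A tie means that two Q-values of some $\epsilon$-greedy policy agree at some state. Their difference is a linear function of $\bar r_i$. It is not the zero function: take rewards that vanish at the other states, have mean zero under the policy, and differ at the two actions. Since $\epsilon<1$, the map $r_i\mapsto\bar r_i$ is a linear bijection. Ties therefore occur only on finitely many hyperplanes.

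Outside these hyperplanes, let $\Delta_0>0$ be the smallest gap between a best and a second-best entry. Choose $\alpha_0<1$ with $\alpha_0\Delta_0/2>2H(1-\alpha_0)$. We may assume $\theta\le\Delta_0/(8H^2)$.

The profiles $g^0(s)$ are independent and uniform on $\mathcal A$. By (3), outside an event of probability $C|\mathcal S|e^{-cn}$, the profile $g^0$ is $\theta$-Markov with the uniform kernel. We claim that then $g^t(s)=f^t(\phi(s),g^0(s))$ for some maps $f^t$.

Suppose this holds at time $t$. Applying a map cannot increase an $\ell^1$ distance between laws, so $g^t$ is $\theta$-Markov with some kernel $\nu\in\mathcal K$. By Lemma 6, $q_i^{g^t}(s,\cdot)$ has the same maximizer as $\bar G_i^\nu(\phi(s),\cdot,g^t_{-i}(s))$, with a gap of at least $\Delta_0/2$. For $\alpha\ge\alpha_0$, an updating agent adopts this maximizer at once. It is a function of $(\phi(s),g^0(s))$, so the claim holds at time $t+1$. ∎

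### A.3 Proof of Theorem 2

Write $\operatorname{osc}f=\max f-\min f$. The *distortion* of a game $G$ is $d(G)=\max_i\operatorname{osc}(G_i-u_i)$. Fix $L\ge1$ with
$$\big(1-(1-\alpha)^L\big)\Delta/2>2H(1-\alpha)^L.\tag{9}$$

**Lemma 8.** *Under Assumption A, there is a finite word $w$ of update vectors with the following property. Consider a run with values in $[-H,H]$ whose driving games have distortion at most $\Delta/2$ from time $t_0$ onward. If its greedy profile is a stage equilibrium at some time $t\ge t_0$, it never changes again. It is a stage equilibrium at the end of every occurrence of $w$ in $\omega$ that starts at or after $t_0$.*

*Proof.* Each target favors the stage best response by at least $\Delta/2$. This proves the first claim. By (9), a block of $L$ batches in which only agent $i$ updates replaces $z_i$ by its best response and leaves $z_{-i}$ unchanged. These blocks thus act as fixed maps on $\mathcal A$, and they fix every stage equilibrium.

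Build $w$ by going through the profiles one at a time. For each profile, append blocks that take its image under the current word to a stage equilibrium. Assumption A provides such blocks. ∎

Almost surely, $w$ occurs infinitely often and every agent updates infinitely often. If $g^t$ is eventually equal to $g$, then $q_i^t\to q_i^g$, so $g$ is an $\epsilon$-NE.

*Choice of constants.* In the general case, choose $T$ so that $w$ occurs within the first $T$ batches with probability at least $1-\eta$. Call such $\omega$ *good*.

For the bound with $\eta=0$ under dominant actions, call every $\omega$ good and put $T=NL$. Call a batch *active* if some agent makes one of its first $L$ updates in it. There are at most $T$ active batches. In this case, define the limit process and balanced states using only the update vectors of the active batches, followed by zeros.

In both cases, choose $\delta$ so that $\theta_T\le\min\{\theta,\Delta/(8H^2)\}$.

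**Lemma 9.** *If $\omega$ is good and $U$ is safe, then $g^t$ is $\theta_T$-Markov on $U$ for all $t\ge0$. Consequently, $d(G^{g^t}(s,\cdot))\le\Delta/2$ for all $s\in U$ and $t\ge0$.*

*Proof.* At each time, the second statement follows from the first by Lemma 6, since $4H^2\theta_T\le\Delta/2$.

*General case.* Lemma 7 covers $t\le T$. The limit runs have zero distortion, so every $z^T(s)$ is a stage equilibrium by Lemma 8. Let $t>T$ and assume the claim at all earlier times. Each $s\in U$ with $\mu(s)>4H^2\theta_{T-1}$ has $g^T(s)=z^T(s)$, and by Lemma 8 it still has this profile at time $t$. The calculation (8), with index $T$, shows that $g^t$ is $\theta_T$-Markov on $U$ with kernel $\nu^T$.

*Dominant actions.* Let $j(t)$ be the number of active batches before $t$. We show by induction that $g^t$ is $\theta_{j(t)}$-Markov on $U$ with kernel $\nu^{j(t)}$. Take $s\in U$ with $\mu(s)>4H^2\theta_{j(t)-1}$. We check that $g^\tau(s)=z^{j(\tau)}(s)$ for $\tau=0,\ldots,t$ in turn.

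An agent with at least $L$ updates before $\tau$ plays its dominant action in both runs, by (9) and the distortion bound at earlier times. Any other agent has updated only in active batches. By Lemma 6, its targets in those batches differed between the runs by at most $2H^2\theta_{j(t)-1}$. The margin then forces the same greedy action in both runs. The calculation (8), with index $j(t)$, completes the induction. ∎

By (7), the set $U=\mathcal S$ is safe outside an event of probability $C_1|\mathcal S|e^{-c_1n}$. If it is safe and $\omega$ is good, Lemmas 8 and 9 show that every state is fixed at a stage equilibrium after the first occurrence of $w$. The resulting profile is a static $\epsilon$-NE.

In the general case this happens by batch $T$, and the kernel is $\nu^T$. The limit process and the one-state dynamics are both driven by $u$ plus constants. Constants do not affect greedy profiles, so $\nu^T=\nu_\omega$. ∎

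### A.4 Proof of Theorem 3

The *children* of a word $v=v_1\cdots v_\ell\in Y^\ell$ are the words $v_2\cdots v_\ell y$ with $y\in Y$. Fix an integer $b\ge2$. For $D\subseteq Y^\ell$, define the decreasing sets
$$D_0=D,\qquad D_{j+1}=\{v\in D:\ v\text{ has at least }b\text{ children in }D_j\}.$$

**Lemma 10.** *Let $\ell\ge6$ and $h=\lfloor\ell/6\rfloor$. Suppose words are independently declared seeds, each with probability at most $\beta$, where $8|Y|^{13}\beta\le1$. Let $B$ be the smallest set that contains all seeds and every word with at least $2b$ children in $B$. Then*
$$\mathbb P(B_h\ne\emptyset)\le\big(8|Y|^{13}\beta\big)^{b^{h-1}}.$$

*Proof. Step 1: a shallow witness.* Call a word *$j$-supported* if it is a seed, or if $j\ge1$ and at least $b$ of its children are $(j-1)$-supported. A $j$-supported word is also $(j+1)$-supported.

Suppose $B_h\neq\emptyset$. List $B$ so that each word is a seed or has at least $2b$ children earlier in the list. Let $D$ be the shortest initial segment with $D_h\ne\emptyset$. Let $D'$ be $D$ without its last word, so that $D'_h=\emptyset$.

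We claim that every $v\in D'\setminus D'_{j+1}$ is $j$-supported. If $v$ is not a seed, it has at least $2b$ children in $D'$ and fewer than $b$ in $D'_j$. So more than $b$ lie in $D'\setminus D'_j$. This is impossible for $j=0$. For $j\ge1$ these children are $(j-1)$-supported by induction, which proves the claim.

Thus all words of $D'$ are $(h-1)$-supported, and all words of $D$ are $h$-supported.

Pick $v\in D_h$. The *endpoint* of a string $x$ is the word formed by the last $\ell$ letters of $vx$. There is a complete $b$-ary tree of strings, of depth $h$, whose endpoints lie in $D$. Extend each of its leaves using $h$-support. We obtain a tree in which every internal node has $b$ children, and every leaf has depth between $h$ and $2h$ and a seed as its endpoint.

*Step 2: distinct leaves.* Suppose two different strings of length at most $2h$ have the same endpoint. Since $2h\le\ell$, their lengths differ. Call them $j$ and $j+d$, and write the longer string as $v_{\ell+1}v_{\ell+2}\cdots$. Comparing endpoints gives $v_m=v_{m+d}$ for $j<m\le\ell$. Hence $d$ is a period of $v_{2h+1}\cdots v_\ell$, and the longer string begins with $v_{\ell+1-d}$.

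If $d,d'\le2h$ are two periods of this suffix, then $\ell\ge6h$ gives
$$v_{\ell+1-d}=v_{\ell+1-d-d'}=v_{\ell+1-d'}.$$
So in every such collision the longer string begins with one letter that is determined by $v$. Keep one branch of the tree that begins with a different letter. It has at least $b^{h-1}$ leaves, and their endpoints are distinct seeds.

*Step 3: counting.* Suppose the branch has $m\ge b^{h-1}$ leaves. There are $|Y|^\ell\le|Y|^{11m}$ choices for the word at its root, because $\ell\le6h+5\le11\cdot2^{h-1}$. Its number of nodes is determined by $m$ and is less than $2m$. List the nodes in depth-first order, recording the last letter of each and whether it is a leaf. This shows that there are at most $(2|Y|)^{2m}$ trees. Therefore
$$\mathbb P(B_h\ne\emptyset)\le\sum_{m\ge b^{h-1}}\big(4|Y|^{13}\beta\big)^m\le\big(8|Y|^{13}\beta\big)^{b^{h-1}}.\qquad∎$$

We now prove the theorem. Take $T$, $\delta$ and the good sequences from Appendix A.3, with $\theta=1$, and condition on a good $\omega$. Put $b=\lfloor\delta n/2\rfloor$ and $\beta=C_1e^{-c_1n}$. If $c$ is small enough, the hypotheses $n\ge1/c$ and $|Y|\le e^{cn}$ imply
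$$b\ge\max\{2,cn\},\qquad8|Y|^{13}\beta\le e^{-cn}.$$
For $k\le6$, all states are balanced outside an event of probability $|Y|^k\beta\le e^{-cn}$, and Appendix A.3 gives the result.

Let $k\ge7$ and $\ell=k-1$. Write $\sigma(s)$ for the last $\ell$ signals of $s$. The successors of $s$ are the states $(\sigma(s),y)$. Whether $s$ is balanced thus depends only on $v=\sigma(s)$ and the rows $\xi_{(v,y)}$ with $y\in Y$. Declare $v$ a seed if the states with $\sigma(s)=v$ are unbalanced. Different words use disjoint sets of rows, so the seeds are independent.

By (7) and Lemma 10, $B_h$ is empty outside an event of probability $\exp(-(cn)^h)$. Here $h=\lfloor(k-1)/6\rfloor\ge\lceil k/12\rceil$.

Suppose $B_h=\emptyset$, and put $U_j=\{s:\sigma(s)\notin B_j\}$. These sets increase to $U_h=\mathcal S$. A word outside $B_{j+1}$ has fewer than $2b$ children in $B_j$, so
$$p(\mathcal S\setminus U_j\mid s,a)\le2b/n\le\delta\qquad\text{for all }s\in U_{j+1},\ a\in\mathcal A.\tag{10}$$
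In particular, $U_0$ is safe. By Lemmas 8 and 9, all its states are eventually fixed at the unique stage equilibrium $z^*$.

Suppose all states of $U_j$ are fixed at $z^*$ from some time onward. By (10), from that time $g^t$ is $3\delta$-Markov on $U_{j+1}$, with the point mass at $z^*$ as kernel. Since $3\delta\le\theta_T$, Lemma 6 bounds the distortion on $U_{j+1}$ by $\Delta/2$. After the next occurrence of $w$, all states of $U_{j+1}$ are fixed at $z^*$. Induction on $j$ reaches $U_h=\mathcal S$.

Adding the probability that $\omega$ is not good completes the proof. ∎

### A.5 Proof of Theorem 4

*Step 1: Assumption A holds.* Best responses are nondecreasing in the opponents' actions. From any profile, repeatedly move an agent whose best response is below its current action. This stops at a profile where every best response is at least the current action. Further best-response moves go upward and preserve this property, so they end at a stage equilibrium.

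*Step 2: a law of large numbers for all monotone maps.* Let $m=\sum_i(|\mathcal A_i|-1)$. Let $\zeta_s\in[-2,2]^m$ list the normalized consecutive differences
$$\big(q_i^0(s,a+1)-q_i^0(s,a)\big)/H.$$
The vectors $\zeta_s$ are independent. Their common law $P$ does not depend on $\gamma$ and has density at most $2^{-m}$. Let $P_a$ be the law of $\zeta_s$ when $s$ is drawn from $p(\cdot\mid a)$, with the initial tables held fixed.

Put $\delta=\min\{\Delta,\rho\}/32\le1/16$ and choose an integer $J\ge m^22^m/\delta$. Partition $[-2,2]^m$ into $J^m$ equal cubes. By (3), outside an event of probability $|\mathcal A|\,2^{J^m}e^{-2\delta^2n}$,
$$|P_a(E)-P(E)|\le\delta\quad\text{for every }a\text{ and every union }E\text{ of cubes}.\tag{11}$$
This failure probability has the form stated in the theorem. Assume (11) from now on.

Let $Z:[-2,2]^m\to\mathcal A$ be nondecreasing in the coordinatewise orders. Call a cube *mixed* if $Z$ is not constant on it. The cubes split into at most $mJ^{m-1}$ chains in the direction $(1,\ldots,1)$. Along a chain, $Z_i$ is nonconstant on at most $|\mathcal A_i|-1$ cubes, so at most $m$ cubes of the chain are mixed. The mixed cubes therefore have $P$-mass at most $m^2J^{m-1}(2/J)^m\le\delta$, and $P_a$-mass at most $2\delta$.

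For $f:\mathcal A\to\mathbb R$, let $\tilde f$ equal $\min f$ on the mixed cubes and $f\circ Z$ elsewhere. It is constant on each cube, so
$$0\le\int(f\circ Z-\tilde f)\,dP_a\le2\delta\operatorname{osc}f,\qquad\Big|\int\tilde f\,dP_a-\int\tilde f\,dP\Big|\le\delta\operatorname{osc}f.$$
Hence, simultaneously for all nondecreasing $Z$ and all $f$,
$$\operatorname{osc}_a\sum_sp(s\mid a)f(Z(\zeta_s))\le4\delta\operatorname{osc}f.\tag{12}$$

*Step 3: the distortion stays small.* With one-period memory, $G^t:=G^{g^t}(s,\cdot)$ does not depend on $s$. We prove by induction that $d(G^t)\le\min\{\Delta,\rho\}/2$.

Suppose this holds before time $t$. The double differences of each earlier game are within $\rho$ of those of $u$, so they are nonnegative. Write $v\preceq v'$ if every $v'_i-v_i$ is nondecreasing in the action.

If $v\preceq v'$, their greedy profiles satisfy $z\le z'$. Indeed, $z'_i<z_i$ would force both actions to maximize both rows, contradicting the fixed priority order. Nonnegative double differences then show that an update preserves $\preceq$. The greedy profile at time $t$ of a run driven by $G^0,\ldots,G^{t-1}$ is thus a nondecreasing function $Z$ of its normalized initial differences. In particular, $g^t(s)=Z(\zeta_s)$ for all $s$.

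Apply (12) with $f(z)=M(G_i^t(\cdot,z_{-i}))$, which satisfies $\operatorname{osc}f\le2+d(G^t)$. Each $\bar p_i(\cdot\mid z)$ is a convex combination of the laws $p(\cdot\mid a)$, so (1) gives
$$d(G^t)\le4\delta\big(2+d(G^t)\big).$$
Therefore $d(G^t)\le16\delta=\min\{\Delta,\rho\}/2$, which completes the induction.

By Lemma 8, which also holds for $\alpha=1$, the policy is almost surely eventually a fixed static $\epsilon$-NE on the event (11). The probability bound for (11) does not involve $\alpha$, $\lambda$, $\gamma$ or $|\mathcal S|$. ∎
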